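# ON THE TARGET SETS FOR WHICH WARGA'S MINIMAX CONDITIONS HOLD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study a system of $n$ ordinary differential equations that contains a control and an unknown parameter $p$ from a compact set $P$. One control must bring the system into a target set $B_1$ for every $p$, and the largest terminal value of the first coordinate is to be made as small as possible. Warga [11, Theorem 3.1] proved that the relaxed problem has a solution satisfying a Weierstrass condition and transversality conditions, with a nonzero measure on $P$ as multiplier. His targets are differentiable images of convex sets. He assumed either that $P$ is finite or that $B_1$ is a nonsingular image of an $n$-dimensional convex set, and he asked what happens otherwise.

We treat arbitrary closed targets and obtain three results.

First, every local minimizer satisfies a limit form of Warga's conditions. The exact conditions follow if $B_1$ is epi-Lipschitzian (locally the epigraph of a Lipschitz function) at the endpoints belonging to the *nonisolated* parameters. This hypothesis includes both of Warga's cases.

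Second, this hypothesis cannot be weakened. A closed target that leaves the cost coordinate free admits the multiplier rule for all parameter sets and all systems *if and only if* it is epi-Lipschitzian. If such a target is Clarke regular, our hypothesis is necessary and sufficient for each $P$ and each family of endpoints separately. In Warga's own class, his theorem fails for *every* infinite $P$ and *every* target of dimension less than $n$ on which the cost is not constant.

Third, when $P$ has no isolated points, we determine what can replace the multiplier rule. For every closed target and every $r\ge1$, we find the strongest necessary condition that depends only on the behavior of the system to order $r$ along the given trajectories. Already for $r=1$ it is strictly stronger than the multiplier rule in the epi-Lipschitzian case. If the target has empty interior, no condition of this kind, even of infinite order, can exclude any admissible control.

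The closest later work is that of Vinter [10]. He allows nonsmooth data and original controls, with closed targets when $P$ is finite and with functional inequality constraints when $P$ is compact metric. As we recall it, that paper also shows by example that equality constraints cannot be admitted in general. We claim no novelty for the existence of a counterexample, nor for the multiplier rule when the whole target is described by a nondegenerate inequality. Other extensions concern adverse controls [12], mixed constraints [2], and control-affine ensembles [9]. For average costs, Bettiol and Khalil [3] observed that pointed normal cones prevent trivial multipliers, and they treated atomic measures separately. For abstract convex constraints, finite codimensionality is a known sufficient condition for nontrivial multipliers; see [5] and [6]. We have not found the converse theorems of the present paper in the literature.

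The proof of the first result uses finite subsets of $P$, as do [11] and [10]. The limit conditions, and their derivation by penalization, are modeled on the asymptotic Kuhn–Tucker conditions of [1] and [4]. The other two results rest on the constructions of Sections 6 and 7. In both, different competing controls are defeated at different values of the parameter.

## 2. DEFINITIONS AND ASSUMPTIONS

Let $R$ and $P$ be nonempty compact metric spaces, and let $P^*$ be the set of nonisolated points of $P$. Let $T=[t_0,t_1]$ have length $|T|>0$. In the euclidean space $E_n$ we are given a compact set $B_0$ and a closed set $B_1$, both nonempty. Coordinates carry superscripts, $\delta_1=(1,0,\dots,0)$, and co denotes the convex hull.

**Assumption 2.1.** The function $g(x,t,p,\rho)$ from $E_n\times T\times P\times R$ to $E_n$ is measurable in $t$ and differentiable in $x$. For each $t$, both $g$ and $g_x$ are continuous in $(x,p,\rho)$. For some constant $c$, $|g(0,t,p,\rho)|\le c$ and $|g_x|\le c$ everywhere.

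All systems below satisfy this assumption, each with its own constant.

**Definition 2.2.** Let $S$ be the set of probability measures on $R$, and put $f(x,t,p,\sigma)=\int_R g(x,t,p,\rho)\,d\sigma$. Let $\mathscr S$ be the set of *relaxed controls*, that is, of measurable functions from $T$ to $S$. Those whose values are point masses are the *original controls*.

A *process* is an element $w=(b,\sigma)$ of $W=B_0\times\mathscr S$. Its *trajectory* $x_w(t,p)$ and *adjoint matrix* $h_w(t,p)$ are defined by
$$\dot x_w=f(x_w,t,p,\sigma(t)),\qquad x_w(t_0,p)=b,$$
$$\dot h_w=-f_x^T(x_w,t,p,\sigma(t))\,h_w,\qquad h_w(t_1,p)=I .$$
The process is *admissible* if $x_w(t_1,p)\in B_1$ for all $p$, and its *cost* is $J(w)=\max_p x^1_w(t_1,p)$.

An admissible process $\bar w$ is *minimizing* if no admissible $w$ has smaller cost. It is *locally minimizing* if, for some $a>0$, no admissible $w$ with $\|x_w-x_{\bar w}\|\le a$ has smaller cost. Here $\|\cdot\|$ is the supremum norm.

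Throughout, $\bar w=(\bar b,\bar\sigma)$ is an admissible process, with trajectory $\bar x$, adjoint matrix $\bar h$, and *terminal function* $y(p)=\bar x(t_1,p)$.

We use the following standard facts [12, Chapters IV and VI].

(2.2.1) In the weak star topology of $L^1(T,C(R))^*$, the convex set $\mathscr S$ is compact and metrizable, and the original controls are dense in it.

(2.2.2) The functions $x_w(t,p)$ and $h_w(t,p)$ are continuous on $W\times T\times P$. The integral $\int_T h_w^T(t,p)f(x_w(t,p),t,p,\sigma(t))\,dt$ is continuous in $(w,\sigma,p)\in W\times\mathscr S\times P$.

Statement (2.2.2) follows from dominated convergence and Gronwall's inequality.

**Definition 2.3.** Let $B$ be closed and $b\in B$. A vector $\nu$ is a *regular normal* to $B$ at $b$ if $\nu\cdot(x-b)\le o(|x-b|)$ for $x\in B$. The cone $N(B,b)$ consists of all limits of regular normals at points of $B$ tending to $b$. We call $b$

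- a *wedge point* if $0$ is not a convex combination of unit vectors of $N(B,b)$;
- a *flat point* if $\nu$ and $-\nu$ are regular normals at $b$ for some $\nu\ne0$;
- a *regular point* (in the sense of Clarke) if every element of $N(B,b)$ is a regular normal at $b$.

The regular normals at $b$ form a convex cone. Hence a regular point that is not a wedge point is flat.

By a theorem of Rockafellar ([7]; see also [8, Chapter 9]), $b$ is a wedge point exactly when $B$ is *epi-Lipschitzian* at $b$. This means that $b$ is interior to $B$, or that near $b$, in suitable orthonormal coordinates, $B$ is the epigraph of a Lipschitz function. Our proofs use only the definition by normals.

**Definition 2.4.** A *multiplier* for $\bar w$ consists of a finite Borel measure $\omega\ge0$ on $P$ with $\omega(P)>0$, and Borel functions $\psi^0(p)\ge0$ and $\nu(p)\in E_n$, subject to the following conditions. In them, $q(t,p)=\bar h(t,p)(\psi^0(p)\delta_1+\nu(p))$.

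(2.4.1) For $\omega$-almost all $p$, $\psi^0(p)+|\nu(p)|=1$, and $\psi^0(p)=0$ if $y^1(p)<J(\bar w)$.

(2.4.2) (Weierstrass condition) For almost all $t$, the measure $\bar\sigma(t)$ minimizes
$$\int_P q(t,p)\cdot f(\bar x(t,p),t,p,\sigma)\,d\omega\qquad(\sigma\in S).$$

(2.4.3) (Transversality) $-\int_Pq(t_0,p)\,d\omega\in N(B_0,\bar b)$, and $\nu(p)\in\operatorname{co}N(B_1,y(p))$ for $\omega$-almost all $p$.

**Definition 2.5.** A *multiplier sequence* for $\bar w$ consists of

a) processes $w_s=(b_s,\sigma_s)\to\bar w$, with trajectories $x_s$ and adjoint matrices $h_s$;

b) finite sets $P_s\subset P$ and numbers $\lambda_s(p)\ge0$ $(p\in P_s)$ with sum $1$;

c) for $p\in P_s$, a point $y_s(p)$ of $B_1$ nearest to $x_s(t_1,p)$, and a nonnegative multiple $\nu_s(p)$ of $x_s(t_1,p)-y_s(p)$.

Put $q_s=h_s(\lambda_s\delta_1+\nu_s)$ and
$$H_s(\sigma)=\sum_{p\in P_s}\int_Tq_s(t,p)\cdot f(x_s(t,p),t,p,\sigma(t))\,dt\qquad(\sigma\in\mathscr S).$$
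We require that, for some numbers $\varepsilon_s\to0$,

(2.5.1) $\sum_{P_s}\lambda_s(p)x_s^1(t_1,p)\to J(\bar w)$;

(2.5.2) $H_s(\sigma_s)\le H_s(\sigma)+\varepsilon_s$ for all $\sigma\in\mathscr S$;

(2.5.3) $-\sum_{P_s}q_s(t_0,p)$ lies within $\varepsilon_s$ of a regular normal to $B_0$ at $b_s$.

**Definition 2.6.** Let $r$ be a positive integer. A system $\tilde g$ has *contact of order $r$* with $g$ along $\bar x$ if

(2.6.1) $\gamma_0(s)=\sup\{|(\tilde g-g)(x,t,p,\rho)| : |x-\bar x(t,p)|\le s\}=o(s^r)$ as $s\to0$,

the supremum being over all four variables. In that case $\tilde g=g$ and $\tilde g_x=g_x$ along $\bar x$, so $\bar w$ has the same trajectory and the same multipliers for both systems.

Let $\Theta=\{x\in B_1: x^1<J(\bar w)\}$. We say that $\bar w$ satisfies *condition* $(C_r)$ for $g$ if there exist $a>0$ and a nondecreasing function $\gamma\ge0$ on $[0,\infty)$, with $\gamma(s)=o(s^r)$, that have the following property.

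(2.6.2) For every process $w$ with $\|x_w-\bar x\|\le a$ there is a $p\in P$ such that $\Theta$ does not contain the closed ball with center $x_w(t_1,p)$ and radius $\int_T\gamma(|x_w(t,p)-\bar x(t,p)|)\,dt$.

## 3. NECESSARY CONDITIONS. CHARACTERIZATION OF TARGETS. THE STRONGEST CONDITION OF EACH ORDER

**THEOREM 3.1.** *Let Assumption 2.1 hold, and let $B_1$ be any closed set.*

(3.1.1) *If an admissible process exists, so does a minimizing one. Its trajectory is a uniform limit of trajectories of original controls.*

(3.1.2) *Every locally minimizing process has a multiplier sequence. Conversely, if $B_0$ and $B_1$ are convex and $g=A(t,p)x+g(0,t,p,\rho)$, then every admissible process with a multiplier sequence is minimizing.*

(3.1.3) *Let $\bar w$ be locally minimizing, and suppose that*

(H) *$y(p)$ is a wedge point of $B_1$ for every $p\in P^*$.*

*Then $\bar w$ has a multiplier. It can be chosen so that $\nu(p)\in N(B_1,y(p))$, without convexification, for $\omega$-almost all isolated $p$.*

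**THEOREM 3.2.** *Consider either of the following situations.*

(3.2.1) *A continuous function $y:P\to B_1$ is given, and $y(p_0)$ is a flat point for some $p_0\in P^*$.*

(3.2.2) *Some point of $B_1$ is not a wedge point. Moreover, either $P$ has infinitely many connected components, or $P$ is infinite and $B_1$ is locally pathwise connected.*

*Then there is a problem with $T=[0,1]$, $R=[-1,1]$, $B_0=\{0\}$, and*
$$g(x,t,p,\rho)=y(p)+\rho\,G(t,p)$$
*that has the two properties below. Here $G$ is continuous, and $y$ is the given function in case (3.2.1) and a suitable continuous function from $P$ to $B_1$ in case (3.2.2).*

(3.2.3) *Admissible processes exist, and all of them have the trajectory $t\,y(p)$. Thus all of them are minimizing.*

(3.2.4) *If an admissible process satisfies (2.4.2) with a finite measure $\omega$ and $q(t,p)=\zeta(p)$, where $\zeta$ is $\omega$-integrable, then $\zeta=0$ $\omega$-almost everywhere.*

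**COROLLARY 3.3.** *Fix $P$ and $B_1$, and let the other data vary. In (3.3.1) and (3.3.2), assume that the cost coordinate is free, that is, $B_1=E_1\times B$.*

(3.3.1) *Let $y:P\to B_1$ be continuous, and let $y(p)$ be a regular point for each $p\in P^*$. Then (H) is necessary and sufficient for every locally minimizing process with terminal function $y$, in every problem, to have a multiplier.*

(3.3.2) *Let $P$ have infinitely many components, or let $P$ be infinite and $B_1$ locally pathwise connected. Then every locally minimizing process of every problem has a multiplier if and only if every point of $B_1$ is a wedge point.*

(3.3.3) *Let $P$ be infinite. Let $B_1=c_1(C_1)$, where $C_1$ is a compact convex set of dimension less than $n$ and $c_1$ is a continuously differentiable homeomorphism. If $x^1$ is not constant on $B_1$, then some problem satisfies all the assumptions of [11] except its (2.3.6), and none of its minimizing controls satisfies the necessary conditions of [11, Theorem 3.1].*

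If $x^1$ is constant on $B_1$, all admissible processes have the same cost, and Warga's conditions hold trivially with $\psi^0=1$, $\psi=0$ in his notation. Thus (3.3.3) decides his question for every $P$ and every lower-dimensional target of his class.

Full dimension is not the right criterion, however. The plane cusp $B=\{(u,v):0\le u\le1,\ |v|\le u^2\}$ is homeomorphic to a disc. Yet by (3.3.2) the multiplier rule fails for $E_1\times B$ and every infinite $P$.

**THEOREM 3.4.** *Let $B_1$ be any closed set, $\bar w$ an admissible process, and $r\ge1$.*

(3.4.1) *If $\bar w$ is locally minimizing for some system having contact of order $r$ with $g$ along $\bar x$, then $\bar w$ satisfies $(C_r)$ for $g$.*

(3.4.2) *If $P$ has no isolated points, the converse of (3.4.1) holds.*

(3.4.3) *If $B_1$ has empty interior, there is a system $\tilde g$, having contact of every order with $g$ along $\bar x$, all of whose admissible trajectories coincide with $\bar x$ on $T\times P^*$. In particular, if $P$ has no isolated points, $\bar w$ is minimizing for $\tilde g$.*

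The proofs occupy Sections 4 to 8. We first compare the statements with [11].

Let $B=c_*(C)$, where $C$ is compact and convex and $c_*$ is a continuously differentiable homeomorphism. Every $\nu\in\operatorname{co}N(B,c_*(\bar\xi))$ satisfies
$$\nu\cdot c_*'(\bar\xi)(\xi-\bar\xi)\le0\qquad(\xi\in C).$$
For regular normals this follows by differentiating along a segment, and it is preserved by limits and convex combinations. Suppose that $C$ is $n$-dimensional and $c_*'$ is nonsingular. Then the inequality is strict for $\nu\ne0$ and $\xi$ interior to $C$, so all points of $B$ are wedge points. If instead $P$ is finite, then $P^*$ is empty. Hence (H) holds in both of Warga's cases. His conditions result from Definition 2.4 and the displayed inequality on putting $\psi(p)=q(t_0,p)$ and renormalizing.

In [11], $x$ is confined to an open set and $R$ need only be compact Hausdorff. The first difference is removed by a cutoff, since we treat local minima. As for the second, the continuity assumptions of [11] make $g$ factor through a metrizable quotient of $R$.

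For $P$ without isolated points, (3.4.2) shows that $(C_r)$ implies every necessary condition that is unchanged by contact of order $r$. In particular, $(C_1)$ and (H) imply the existence of a multiplier. By (3.4.1), the necessary condition $(C_r)$ may be tested on any system in contact of order $r$ with the given one. For $r=1$ one may use the linearization in $x$ along $\bar x$, provided $g_x$ is uniformly continuous in $x$, uniformly in the other variables.

The existence of a multiplier does not imply $(C_1)$. Take $T=[0,1]$, $R=[-1,1]$, $B_0=\{0\}$, $B_1=E_2$, any $P$, and the system
$$\dot u=\rho v,\qquad \dot v=-\rho,\qquad x=(u,v).$$
The zero control has the multiplier $\psi^0=1$, $\nu=0$. The control equal to $1$ on $[1-\varepsilon,1]$ and to $0$ elsewhere has cost $-\varepsilon^2/2$. The radius in (2.6.2) is at most $\varepsilon\gamma(2\varepsilon)=o(\varepsilon^2)$, so $(C_1)$ fails.

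Finally, the hypothesis on $P$ cannot be dropped from (3.4.2). Let $P$ be a point, $R$ the unit disc, $g=\rho$, $B_0=\{0\}$, and $B_1=E_1\times\{0\}$. The zero control satisfies $(C_r)$ with $\gamma(s)=s^{r+1}$, but it has no multiplier. By (3.1.3), it is not locally minimizing for any system in contact with $g$.

## 4. PENALIZED PROBLEMS WITH FINITELY MANY PARAMETERS

**LEMMA 4.1.** *A locally minimizing process has a multiplier sequence.*

*Proof.* Let $a$ be as in Definition 2.2. The set $W_a=\{w:\|x_w-\bar x\|\le a\}$ is a compact neighborhood of $\bar w$. Choose a sequence $\phi_i$ dense in the unit ball of $L^1(T,C(R))$, and put
$$D(\sigma)=\sum_{i\ge1}2^{-i}|\langle\phi_i,\sigma-\bar\sigma\rangle| .$$
Then $D$ is convex and continuous, $0\le D\le2$, and $D$ vanishes only at $\bar\sigma$.

Let $Q_k$ be the set of the first $k$ terms of a sequence dense in $P$, and let
$$J_k(w)=\frac1k\log\sum_{p\in Q_k}\exp\big(kx_w^1(t_1,p)\big).$$
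This differs from $\max_{Q_k}x^1_w(t_1,p)$ by at most $(\log k)/k$. Hence $J_k\to J$ uniformly on $W$.

For fixed $s$, let $w_{s,k}$ minimize over $W_a$ the function
$$J_k(w)+\frac k2\sum_{p\in Q_k}\operatorname{dist}(x_w(t_1,p),B_1)^2+\frac1s\big(D(\sigma)+|b-\bar b|^2\big).\tag{4.1.1}$$
The minimum is at most $J_k(\bar w)$. Therefore every cluster point $w=(b,\sigma)$ of $w_{s,k}$ as $k\to\infty$ is admissible and satisfies
$$J(w)+s^{-1}(D(\sigma)+|b-\bar b|^2)\le J(\bar w).$$
It follows that $w=\bar w$. We can thus choose $k=k(s)\ge s$ so that $w_s=w_{s,k(s)}$ is interior to $W_a$, $|b_s-\bar b|\le1$, and $w_s\to\bar w$.

Let $P_s=Q_k$, choose nearest points $y_s(p)$, and set
$$\lambda_s(p)=\exp\big(k(x_s^1(t_1,p)-J_k(w_s))\big),\qquad \nu_s(p)=k\,(x_s(t_1,p)-y_s(p)).$$
The $\lambda_s(p)$ have sum $1$, and
$$\sum\lambda_s(p)x_s^1(t_1,p)=J_k(w_s)+k^{-1}\sum\lambda_s\log\lambda_s .$$
The last sum lies in $[-\log k,0]$, which proves (2.5.1).

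In (4.1.1), replace each distance by $|x_w(t_1,p)-y_s(p)|$. The new function is nowhere smaller and has the same value at $w_s$, so $w_s$ still minimizes it. Its first two terms form a smooth function of the points $x_w(t_1,p)$, whose partial gradients at $w_s$ are $\lambda_s(p)\delta_1+\nu_s(p)$.

By the variational equation, the derivative of these two terms along $\sigma_s+\theta(\sigma-\sigma_s)$ at $\theta=0+$ is $H_s(\sigma)-H_s(\sigma_s)$. On this segment $D$ increases by at most $2\theta$. This gives (2.5.2) with $\varepsilon_s=2/s$.

The gradient of the new function with respect to $b$ is $\sum q_s(t_0,p)+2(b_s-\bar b)/s$. Its negative is a regular normal to $B_0$ at $b_s$, which gives (2.5.3). ∎

**LEMMA 4.2.** *Under the convexity assumptions of (3.1.2), an admissible process with a multiplier sequence is minimizing.*

*Proof.* Let $w=(b,\sigma)$ be admissible. We integrate the derivative of $q_s\cdot(x_w-x_s)$, in which the terms containing $A(t,p)$ cancel, and obtain
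$$\sum_{P_s}(\lambda_s\delta_1+\nu_s)\cdot(x_w-x_s)(t_1,p)=\sum_{P_s}q_s(t_0,p)\cdot(b-b_s)+H_s(\sigma)-H_s(\sigma_s).$$
Since $B_0$ is convex, the right side is at least $-\varepsilon_s(1+\operatorname{diam}B_0)$.

Since $B_1$ is convex, $\nu_s\cdot(x_w(t_1,p)-y_s)\le0$. Also $\nu_s\cdot(y_s-x_s(t_1,p))\le0$. Hence
$$J(w)\ge\sum\lambda_s(p)x_w^1(t_1,p)\ge\sum\lambda_s(p)x_s^1(t_1,p)-\varepsilon_s(1+\operatorname{diam}B_0).$$
By (2.5.1), $J(w)\ge J(\bar w)$. ∎

## 5. THE LIMIT MEASURE

**LEMMA 5.1.** *If $\bar w$ has a multiplier sequence and (H) holds, then $\bar w$ has a multiplier as described in (3.1.3).*

*Proof.* Let $\Sigma$ be the unit sphere of $E_n$, and let $d_s=1+\sum_{P_s}|\nu_s(p)|$. Let $\alpha_s$ be the measure on $P$ with mass $\lambda_s(p)/d_s$ at each $p\in P_s$. Let $\beta_s$ be the measure on $P\times\Sigma$ with mass $|\nu_s(p)|/d_s$ at $(p,\nu_s(p)/|\nu_s(p)|)$ whenever $\nu_s(p)\ne0$. Along a subsequence, these measures converge weakly to $\alpha$ and $\beta$, and
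$$\alpha(P)+\beta(P\times\Sigma)=1.\tag{5.1.1}$$

By (2.5.1) and the uniform convergence $x_s\to\bar x$, we have $\int(J(\bar w)-y^1(p))\,d\alpha=0$. Thus $\alpha$ is carried by the set where $y^1(p)=J(\bar w)$.

Each point $(p,e)$ of the support of $\beta$ is a limit of atoms $(p_s,e_s)$ of $\beta_s$. The vector $e_s$ is a regular normal to $B_1$ at $y_s(p_s)$. Moreover $y_s(p_s)\to y(p)$, because
$$|y_s(p_s)-x_s(t_1,p_s)|\le|y(p_s)-x_s(t_1,p_s)|\to0 .$$
Hence $e\in N(B_1,y(p))$.

Let $\pi$ be the projection of $\beta$ on $P$, let $\beta_p$ be the conditional probability measures on $\Sigma$, and put $m(p)=\int_\Sigma e\,d\beta_p$. The barycenter of a probability measure on a compact subset of $E_n$ lies in the convex hull of that subset. Therefore
$$m(p)\in\operatorname{co}\big(N(B_1,y(p))\cap\Sigma\big)\quad\text{for $\pi$-almost all }p.$$
By (H), $m(p)\ne0$ for $\pi$-almost all $p\in P^*$.

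Now let $p$ be isolated, with $\pi(\{p\})>0$. The set $\{p\}\times\Sigma$ is open and closed, so the restrictions of $\beta_s$ to it converge weakly to the restriction of $\beta$. Each of them is carried by at most one point. Hence $\beta_p$ is a point mass, and $m(p)$ is a unit vector in $N(B_1,y(p))$. As the isolated points are countable, we conclude that $m\ne0$ $\pi$-almost everywhere.

It follows from (5.1.1) that $\omega=\alpha+|m|\pi$ is not zero. Define $\psi^0$ and $\nu$ by $\alpha=\psi^0\omega$ and $m\pi=\nu\omega$. Then (2.4.1) and both assertions about $\nu(p)$ hold.

The vector measures with masses $(\lambda_s(p)\delta_1+\nu_s(p))/d_s$ have variation at most $1$, and they converge weakly to $(\psi^0\delta_1+\nu)\omega$. Divide (2.5.2) and (2.5.3) by $d_s\ge1$ and let $s\to\infty$. By (2.2.2), the functions of $p$ integrated against these measures converge uniformly. We obtain the first part of (2.4.3), and also
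$$\int_T\int_Pq(t,p)\cdot\big[f(\bar x,t,p,\sigma(t))-f(\bar x,t,p,\bar\sigma(t))\big]\,d\omega\,dt\ge0\qquad(\sigma\in\mathscr S).$$
Let $\sigma(t)$ be the point mass at $\rho$ on an arbitrary measurable set, and $\bar\sigma(t)$ elsewhere. Letting $\rho$ range over a countable dense subset of $R$ gives (2.4.2). ∎

## 6. SYSTEMS WITH A SINGLE ADMISSIBLE TRAJECTORY

In this section we assume (3.2.1) or (3.2.2). We shall construct a compact, convex, symmetric set of variations of $y$ that spans a dense subspace of $C(P,E_n)$, although each of its nonzero elements carries $y$ out of the target.

**LEMMA 6.1.** *With $y$ given in case (3.2.1), and suitably chosen in case (3.2.2), there exist*

a) *unit vectors $\nu_1,\dots,\nu_\ell$ and positive numbers $\lambda_1,\dots,\lambda_\ell$ with $\sum\lambda_i=1$ and $\sum\lambda_i\nu_i=0$;*

b) *a point $p_0$ and disjoint sets $Q_{ij}\subset P\setminus\{p_0\}$ $(1\le i\le\ell,\ j\ge1)$, where $Q_{ij}$ has $2j$ elements and these tend to $p_0$ as $j\to\infty$,*

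*such that, for every $M>0$,*
$$\theta_j(M)=j\sup\{\nu_i\cdot z:\ i\le\ell,\ p\in Q_{ij},\ |z|\le M/j,\ y(p)+z\in B_1\}\to0 .\tag{6.1.1}$$

*Proof.* Note that $\theta_j(M)\ge0$, since $z=0$ is allowed.

In case (3.2.1), let $b=y(p_0)$. Let $\nu_1=-\nu_2$ be opposite unit regular normals at $b$, and let $\lambda_1=\lambda_2=1/2$. Every neighborhood of $p_0$ is infinite, so we can choose the $Q_{ij}$ successively, within distance $1/j$ of $p_0$ and with $|y(p)-b|\le j^{-2}$ on $Q_{ij}$. For $p$ and $z$ as in (6.1.1), the point $x=y(p)+z$ of $B_1$ lies within $(M+1)/j$ of $b$. Hence $\nu_i\cdot z\le\nu_i\cdot(x-b)+j^{-2}\le o(1/j)$.

In case (3.2.2), let $b$ be a point that is not a wedge point, and choose $\nu_i\in N(B_1,b)$ and $\lambda_i$ as in a). For each $i$ and each positive integer $m$, there is a point $b_{im}\in B_1$ within $1/m$ of $b$ that has a regular normal within $1/m$ of $\nu_i$. Thus, for some $r_m>0$,
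$$\nu_i\cdot z\le2|z|/m\qquad\text{if } |z|\le r_m\text{ and } b_{im}+z\in B_1 .$$
Let $m(j)\to\infty$ so slowly that $jr_{m(j)}\to\infty$. If $y=b_{i,m(j)}$ on $Q_{ij}$ for all large $j$, then $\theta_j(M)\le2M/m(j)$ for large $j$, as required.

List the points $b_{i,m(j)}$ in order of increasing $j$, each $2j$ times. This gives a sequence $c_l\to b$. It remains to find distinct points $p_l\to p_0$, all different from $p_0$, and a continuous $y:P\to B_1$ with $y(p_l)=c_l$ for large $l$.

Suppose that $P$ has infinitely many components. Split $P$ into two nonempty open and closed sets. One of them has infinitely many components and can be split again. Continuing, we obtain disjoint nonempty open and closed sets $U_l$. Choose $p_l\in U_l$. After passing to a subsequence of the $U_l$ and renumbering, $p_l$ converges to a point $p_0$, which lies in no $U_l$. Put $y=c_l$ on $U_l$ and $y=b$ elsewhere. Since $c_l\to b$, this function is a uniform limit of locally constant functions.

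Suppose instead that $P$ is infinite and $B_1$ is locally pathwise connected. Choose $p_0\in P^*$ and points $p_l$ whose distances $\tau_l$ from $p_0$ decrease strictly to $0$. After replacing finitely many $c_l$ by $b$, we can join each $c_l$ to $b$ by a path in $B_1$, with diameters tending to $0$. Define $\pi$ on $[\tau_{l+1},\tau_l]$ by following these paths from $c_{l+1}$ through $b$ to $c_l$. Put $\pi(0)=b$, and $\pi=c_1$ on $[\tau_1,\infty)$. Then $\pi$ is continuous, and we take $y(p)=\pi(\operatorname{dist}(p,p_0))$. ∎

Let $X=C(P,E_n)$, and let $F$ be the closed set of all $v\in X$ such that $y(p)+v(p)\in B_1$ for every $p$.

**LEMMA 6.2.** *There is a sequence $e_1,e_2,\dots$, dense in $X$, with the following property. For every $m$ there is an $r_m>0$ such that*
$$\sum_{k\le m}a_ke_k\notin F\qquad\text{whenever } 0<\max_{k\le m}|a_k|\le r_m .$$

*Proof.* Let $d_1,d_2,\dots$ be dense in $X$, and put
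$$\mu_j(m)=\max_i\max_{p\in Q_{ij}}\sum_{k\le m}|d_k(p)-d_k(p_0)| .$$
For each $m$, the numbers $\theta_j(m)+\mu_j(m)$ tend to $0$ as $j\to\infty$. Therefore so do the numbers
$$\kappa_j=\frac1j+\sum_{m\ge1}2^{-m}\min\Big\{1,\sqrt{\theta_j(m)+\mu_j(m)}\Big\}.$$
Since $\theta_j$ and $\mu_j$ are nondecreasing functions of their arguments, this definition gives
$$(\theta_j(M)+\mu_j(m))/\kappa_j\to0\qquad\text{for all } M,m.\tag{6.2.1}$$

Label the elements of $Q_{ij}$ as $p^+_{ijk}$ and $p^-_{ijk}$ $(1\le k\le j)$. The set $Q=\{p_0\}\cup\bigcup Q_{ij}$ is closed, and $p_0$ is its only limit point. Define
$$\eta_k(p^\pm_{ijk})=\pm\kappa_j\nu_i\qquad(i\le\ell,\ j\ge k),$$
and $\eta_k=0$ at the other points of $Q$. This function is continuous on $Q$. By Tietze's theorem, followed by retraction onto a ball, it extends to an element of $X$ of norm $\sup_{j\ge k}\kappa_j$. These norms tend to $0$, and every tail of the sequence $d_k$ is dense. Hence the sequence $e_k=d_k+\eta_k$ is dense.

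Fix $m$, and let $M>\sum_{k\le m}\|e_k\|$. Suppose that $v=\sum_{l\le m}a_le_l$ belongs to $F$, and that
$$\frac1{j+1}<|a_k|=\max_{l\le m}|a_l|\le\frac1j,\qquad j\ge m .$$
Let $p_i=p^\pm_{ijk}$, with the sign of $a_k$. Since $\sum\lambda_i\nu_i=0$,
$$\sum_i\lambda_i\nu_i\cdot v(p_i)=|a_k|\kappa_j+\sum_i\lambda_i\nu_i\cdot\sum_{l\le m}a_l\big(d_l(p_i)-d_l(p_0)\big)\ge\frac{\kappa_j}{j+1}-\frac{\mu_j(m)}j .$$
As $\|v\|\le M/j$, the left side is at most $\theta_j(M)/j$. Thus $\kappa_j/2\le\theta_j(M)+\mu_j(m)$. By (6.2.1), this is impossible once $j$ exceeds a bound depending only on $m$. ∎

The next step uses rapidly decreasing weights, a familiar device in the construction of dense operator ranges.

**LEMMA 6.3.** *There exist $\varepsilon_k>0$ with $\sum\varepsilon_k\|e_k\|<\infty$ such that $\sum_{k\ge1}\varepsilon_ka_ke_k\notin F$ for every nonzero sequence $(a_k)$ in $[-1,1]$.*

*Proof.* Write $v_m(a)=\sum_{k\le m}\varepsilon_ka_ke_k$. We choose the $\varepsilon_k$ inductively so that
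$$v_m(a)\notin F\qquad\text{for } 0\ne a\in[-1,1]^m .\tag{6.3.1}$$
Take $\varepsilon_1=r_1$, and suppose that (6.3.1) holds up to $m$. Let $D_m$ and $D'_m$ be the infima of $\min\{1,\operatorname{dist}(v_m(a),F)\}$ over the subsets of $[-1,1]^m$ defined respectively by
$$\max_{k\le m}|a_k|\ge1/m\qquad\text{and}\qquad\max_{k\le m}\varepsilon_k|a_k|\ge r_{m+1}.$$
An empty infimum is read as $1$. By compactness, both numbers are positive. Choose $0<\varepsilon_{m+1}\le r_{m+1}$ with
$$\varepsilon_{m+1}\|e_{m+1}\|\le2^{-m-1}\min\{D_m',D_1,\dots,D_m\}.$$
Let $0\ne a\in[-1,1]^{m+1}$. If $\max_{k\le m}\varepsilon_k|a_k|\le r_{m+1}$, then $v_{m+1}(a)\notin F$ by Lemma 6.2. Otherwise $\operatorname{dist}(v_{m+1}(a),F)\ge D'_m/2$. This completes the induction.

For a nonzero infinite sequence $a$, choose $m$ with $\max_{k\le m}|a_k|\ge1/m$. Then $v_m(a)$ is at distance at least $D_m$ from $F$, while the rest of the series has norm at most $2^{-m}D_m$. ∎

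## 7. PERTURBATIONS THAT VANISH ALONG THE TRAJECTORY

We return to a general problem and an admissible process $\bar w$. Put
$$M(w,p)=\max_t|x_w(t,p)-\bar x(t,p)|,\qquad m_r(w,p)=\int_T|x_w(t,p)-\bar x(t,p)|^r\,dt .$$
These functions are continuous on $W\times P$. Let $A>0$ be an upper bound for $M$, and let $L=e^{c|T|}$.

An *elementary perturbation* is a function $\Gamma(z,t)=\phi(z)e(t)$, where $e:T\to E_n$ is continuous and $\phi$ is a smooth scalar function with compact support in $E_n\setminus\{0\}$. Let $\|\Gamma\|_r$ be the supremum of the norms of its $z$-derivatives of orders $0$ to $r$. Let $x_w^\Gamma$ be the trajectory of $w$ for the system $g+\Gamma(x-\bar x(t,p),t)$, which satisfies Assumption 2.1.

**LEMMA 7.1.** *For every $r\ge1$ and $\eta>0$ there is a $\theta>0$ with the following property. Let $\Omega\subset E_n$ be open, let $M(w,p)>0$, and suppose that*
$$\operatorname{dist}(x_w(t_1,p),\Omega)<\theta\,m_r(w,p).$$
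*Then some elementary perturbation $\Gamma$ satisfies*
$$\|\Gamma\|_r\le\eta,\qquad x_w^\Gamma(t_1,p)\in\Omega,\qquad\max_t|x^\Gamma_w(t,p)-\bar x(t,p)|<2M(w,p).$$

*Proof.* Fix $w=(b,\sigma)$ and $p$. We suppress $p$ and write $z=x_w-\bar x$, $m=m_r$. Define $s_0>0$ by $s_0^r=m/(2|T|)$, so that $s_0\le M\le A$. Let $E=\{t:|z(t)|\ge s_0\}$. Then $\int_E|z|^r\,dt\ge m/2$. Put
$$\tau(t)=\int_{E\cap[t_0,t]}|z|^r\,dt'\Big/\int_E|z|^r\,dt' .$$
Choose $\Delta$ with $|\Delta|<\theta m$ and $x_w(t_1)+\Delta\in\Omega$.

Let $Y(t,\xi)$ be the solution of $\dot x=f(x,t,\sigma(t))$ with value $\xi$ at $t_1$. It is Lipschitzian in $\xi$ with constant $L$. The curve
$$\hat x(t)=Y\big(t,x_w(t_1)+\tau(t)\Delta\big)$$
starts at $b$ and ends in $\Omega$. Changing the two arguments of $Y$ one at a time, we find for $t<t'$ that
$$\Big|\hat x(t')-\hat x(t)-\int_t^{t'}f(\hat x(u),u,\sigma(u))\,du\Big|\le L|\Delta|(\tau(t')-\tau(t))+o(t'-t),$$
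where the last term is uniform in $t$. Hence $\hat x$ is absolutely continuous and satisfies $d\hat x/dt=f(\hat x,t,\sigma(t))+k(t)$. Here, almost everywhere, $k=0$ outside $E$ and $|k|\le2L\theta|z|^r$ on $E$.

Assume that $4L\theta|T|A^{r-1}\le1$. Then
$$|\hat x-x_w|\le L\theta m=2L\theta|T|s_0^r\le s_0/2 .$$
Thus $\hat z=\hat x-\bar x$ satisfies $|\hat z|\le3M/2$ on $T$, and $|\hat z|\ge|z|/2\ge s_0/2$ on $E$.

Fix a smooth function $\chi$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Fix also a smooth compactly supported function $\chi_1$ equal to $1$ on $[0,2A]$. Let
$$\phi(\xi)=|\xi|^r\chi(|\xi|/s_0)\chi_1(|\xi|).$$
The derivatives of order $i$ of $|\xi|^r$ are $O(|\xi|^{r-i})$. Those of $\chi(|\xi|/s_0)$ are $O(|\xi|^{-i})$, uniformly in $s_0$. So the derivatives of $\phi$ of orders $0$ to $r$ are bounded by a constant $K$ that depends only on $n$, $r$, and $A$.

Put $e_0=k/|\hat z|^r$ on $E$ and $e_0=0$ elsewhere. Then $|e_0|\le2^{r+1}L\theta$ and $k=\phi(\hat z)e_0$. Thus $\hat x$ is the trajectory for the perturbation $\phi e_0$.

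Approximate $e_0$ in $L^1$ by a continuous function $e$ with the same bound, and let $\Gamma=\phi e$. If the approximation is close enough, Gronwall's inequality shows that $x_w^\Gamma$ ends in $\Omega$ and stays at distance less than $2M$ from $\bar x$. Finally, $\|\Gamma\|_r\le2^{r+1}KL\theta$, which is at most $\eta$ for small $\theta$. Both restrictions on $\theta$ are independent of $w$, $p$, and $\Omega$. ∎

Lemma 7.1 deals with one process at a time. We now assign the resulting perturbations to different parameters in such a way that they do not interfere.

**LEMMA 7.2.** *Let $\Omega$ be open, let $a_k>0$ decrease to $0$, and let $r_1\le r_2\le\cdots$ be positive integers. Let $Z_k$ be compact subsets of $W\times P^*$. Suppose that for each $k$ and each $(w,p)\in Z_k$ there is an elementary perturbation $\Gamma$ with $\|\Gamma\|_{r_k}\le2^{-k}$ and*
$$x_w^\Gamma(t_1,p)\in\Omega,\qquad\max_t|x_w^\Gamma(t,p)-\bar x(t,p)|<2a_k .\tag{7.2.1}$$
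*Then there is a system $\tilde g$, having contact of each order $r_k$ with $g$ along $\bar x$, whose trajectories $\tilde x_w$ have the following property. If $(w,p)\in\bigcup Z_k$, then $\tilde x_w(t_1,p')\in\Omega$ for some $p'\in P$.*

*Proof.* For fixed $\Gamma$, the conditions (7.2.1) define an open subset of $W\times P$. We can therefore cover $Z_k$ by finitely many open sets $O_{kl}\times U_{kl}$, each meeting $Z_k$, such that (7.2.1) holds throughout $O_{kl}\times U_{kl}$ for a single $\Gamma_{kl}$ with $\|\Gamma_{kl}\|_{r_k}\le2^{-k}$.

Each $U_{kl}$ contains a point of $P^*$ and is thus infinite. Choose points $p_{kl}\in U_{kl}$, distinct for distinct pairs $(k,l)$.

For each $k$, choose $s_k>0$ so that all the $\Gamma_{kl}$ vanish for $|z|\le s_k$. Only finitely many $k'$ satisfy $2a_{k'}>s_k$. Hence there exist continuous functions $\chi_{kl}:P\to[0,1]$ such that

a) $\chi_{kl}(p_{kl})=1$, and for fixed $k$ the $\chi_{kl}$ have disjoint supports;

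b) $\chi_{kl}(p_{k'l'})=0$ whenever $k'\ne k$ and $2a_{k'}>s_k$.

Put
$$G_k(z,t,p)=\sum_l\chi_{kl}(p)\Gamma_{kl}(z,t),\qquad G=\sum_kG_k,\qquad\tilde g=g+G(x-\bar x(t,p),t,p).$$
By a), the $z$-derivatives of $G_k$ of orders $0$ to $r_k$ are bounded by $2^{-k}$. So $G$ and $G_z$ are bounded and continuous, and $\tilde g$ satisfies Assumption 2.1.

By Taylor's formula, $|G_k|\le2^{-k}|z|^r$ for $r\le r_k$. If $r\le r_K$ and $|z|\le\min(s_1,\dots,s_K)$, it follows that $|G|\le2^{-K}|z|^r$. Letting $K\to\infty$ proves the assertion about contact.

We claim that
$$G(z,t,p_{k'l'})=\Gamma_{k'l'}(z,t)\qquad\text{for }|z|\le2a_{k'} .\tag{7.2.2}$$
By a), the term $G_{k'}$ equals the right side. A term $G_k$ with $k\ne k'$ vanishes by b) if $2a_{k'}>s_k$, and by the choice of $s_k$ otherwise. This proves the claim.

Now let $(w,p)\in Z_k$, and choose $l$ with $w\in O_{kl}$. Then (7.2.1) holds for $\Gamma_{kl}$ at $(w,p_{kl})$. By (7.2.2) and uniqueness of solutions,
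$$\tilde x_w(\cdot,p_{kl})=x_w^{\Gamma_{kl}}(\cdot,p_{kl}),$$
and this curve ends in $\Omega$. ∎

## 8. PROOFS OF THE RESULTS OF SECTION 3

*Proof of Theorem 3.1.* The admissible processes form a closed subset of the compact space $W$, and $J$ is continuous. Together with (2.2.1) and (2.2.2), this gives (3.1.1), which is classical. Statement (3.1.2) is contained in Lemmas 4.1 and 4.2. Statement (3.1.3) follows from Lemmas 4.1 and 5.1. ∎

*Proof of Theorem 3.2.* With $y$, $e_k$, and $\varepsilon_k$ as in Section 6, let
$$G(t,p)=\sum_{k\ge1}\varepsilon_ke_k(p)\cos\big((k-1)\pi t\big).$$
The series converges uniformly. For a relaxed control $\sigma$, let $u(t)\in[-1,1]$ be the mean of $\sigma(t)$, and put $a_k=\int_0^1u(t)\cos((k-1)\pi t)\,dt$. Then $|a_k|\le1$ and
$$x_w(1,\cdot)=y+\sum_k\varepsilon_ka_ke_k .$$
By Lemma 6.3, the process is admissible exactly when all $a_k$ vanish. By the completeness of the cosine system, this means that $u=0$ almost everywhere. This proves (3.2.3).

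In the situation of (3.2.4), the expression minimized in (2.4.2) is an affine function of the mean of $\sigma$, with slope $\int_P\zeta(p)\cdot G(t,p)\,d\omega$. For almost all $t$ its minimum over $[-1,1]$ is attained at $0$, so the slope vanishes. Taking cosine coefficients, we get $\int_P\zeta\cdot e_k\,d\omega=0$ for every $k$. The $e_k$ are dense in $X$, so the vector measure $\zeta\omega$ is zero. ∎

*Proof of Corollary 3.3.* Sufficiency in (3.3.1) and (3.3.2) follows from (3.1.3).

If the condition in (3.3.1) fails, some $y(p_0)$ with $p_0\in P^*$ is flat, and (3.2.1) applies. If the condition in (3.3.2) fails, (3.2.2) applies. In the resulting problem $\bar h=I$, so by (3.2.4) a multiplier would satisfy $\psi^0\delta_1+\nu=0$ almost everywhere. But all normals to $E_1\times B$ are orthogonal to $\delta_1$. Thus $\psi^0=0$ and $\nu=0$, contrary to (2.4.1).

For (3.3.3), regard $C_1$ as a convex body in its affine hull. The gradient of the first component $c_1^1$ is nonzero on a nonempty open subset of the interior of $C_1$. In that subset choose $\bar\xi$ where the rank of $c_1'$ is greatest. The rank is then constant near $\bar\xi$.

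By the rank theorem, $c_1$ maps a neighborhood of $\bar\xi$ into a $C^1$ submanifold of dimension less than $n$. Since $c_1$ is a homeomorphism, the image is a neighborhood of $b=c_1(\bar\xi)$ in $B_1$. Hence $b$ is a flat point.

Apply Theorem 3.2 with $y\equiv b$. The system obtained is continuous, bounded, and independent of $x$, and it has an admissible control. It therefore satisfies assumptions (2.3.1) to (2.3.5) of [11] with $V=E_n$.

In the notation of [11], the Weierstrass condition and (3.2.4) give $\psi=0$, and hence $\psi^0=1$, almost everywhere with respect to a nonzero measure. The second support condition of [11] then says that $\bar\xi$ minimizes the linear function $\xi\mapsto\nabla c_1^1(\bar\xi)\cdot\xi$ on $C_1$. This is impossible, since the gradient is nonzero and $\bar\xi$ is an interior point. ∎

*Proof of (3.4.1).* Let $\bar w$ be locally minimizing for $\tilde g$, and let $\gamma_0$ be as in (2.6.1). We may use the same constant $c$ for both systems. Gronwall's inequality gives
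$$|\tilde x_w(t,p)-x_w(t,p)|\le L\int_T\gamma_0(|x_w(u,p)-\bar x(u,p)|)\,du .\tag{8.0.1}$$
Take $\gamma=L\gamma_0$. Suppose that $\|x_w-\bar x\|\le a$ and that all the balls in (2.6.2) lie in $\Theta$. Then $\tilde x_w(t_1,p)\in\Theta$ for every $p$. Since $P$ is compact, $w$ is admissible for $\tilde g$ with cost less than $J(\bar w)$. Also $\|\tilde x_w-\bar x\|\le a+|T|\gamma(a)$. For small $a$, this contradicts local minimality. ∎

*Proof of (3.4.2).* Let $a$ and $\gamma$ be given by $(C_r)$. Let $\Omega$ be the open set of points $x$ for which $x\notin B_1$ or $x^1>J(\bar w)$. Its closure contains the complement of $\Theta$.

Let $\theta_k$ be the number supplied by Lemma 7.1 for $r$ and $\eta=2^{-k}$. Choose $a\ge a_1>a_2>\cdots$, tending to $0$, such that $\gamma(s)\le\theta_ks^r/2$ for $s\le a_k$. The sets
$$Z_k=\Big\{(w,p):\ a_{k+1}\le M(w,p)\le a_k,\ \ \operatorname{dist}(x_w(t_1,p),\Omega)\le\tfrac12\theta_k\,m_r(w,p)\Big\}$$
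are compact, and $P=P^*$. By Lemma 7.1, they satisfy the hypothesis of Lemma 7.2 with $r_k=r$. Let $\tilde g$ be the resulting system.

Let $w$ be admissible for $\tilde g$. By (8.0.1) with the two systems interchanged, $\|x_w-\bar x\|\le a_1$ provided $\|\tilde x_w-\bar x\|$ is small enough. Let $p$ then be given by (2.6.2). There are two cases.

If $M(w,p)=0$, the ball in (2.6.2) is the single point $y(p)\in B_1$. It is not in $\Theta$, so $y^1(p)=J(\bar w)$. As the two systems agree along $\bar x$, we have $\tilde x_w(\cdot,p)=\bar x(\cdot,p)$. Thus the cost of $w$ for $\tilde g$ is at least $J(\bar w)$.

If $M(w,p)>0$, choose $k$ with $a_{k+1}\le M(w,p)\le a_k$. The ball in (2.6.2) meets the closure of $\Omega$ and has radius at most $\theta_km_r(w,p)/2$. So $(w,p)\in Z_k$, and $\tilde x_w(t_1,p')\in\Omega$ for some $p'$. This point belongs to $B_1$, and hence its first coordinate exceeds $J(\bar w)$.

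In neither case does $w$ have smaller cost than $\bar w$. Therefore $\bar w$ is locally minimizing for $\tilde g$. ∎

*Proof of (3.4.3).* The open set $\Omega=E_n\setminus B_1$ is dense. Let $a_k=2^{1-k}A$, $r_k=k$, and
$$Z_k=\{(w,p)\in W\times P^*:\ a_{k+1}\le M(w,p)\le a_k\}.$$
Every point is at distance $0$ from $\Omega$. Hence Lemma 7.1 applies on $Z_k$ with $r=k$ and $\eta=2^{-k}$. Lemma 7.2 then gives a system $\tilde g$ having contact of every order with $g$.

If $M(w,p)>0$ for some $p\in P^*$, then $(w,p)$ lies in some $Z_k$, and $w$ is not admissible for $\tilde g$. So every process admissible for $\tilde g$ has $x_w=\bar x$ on $T\times P^*$. Since the two systems agree along $\bar x$, also $\tilde x_w=\bar x$ there. This proves (3.4.3), and with it Theorem 3.4. ∎
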